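# The Rank of Decision Forests with a Uniform Margin

Claude

*Autonomous unpublished manuscript*

## 1 Learnability of trees and forests

In Valiant's [15] pac learning model, the basic positive result on decision trees is due to Ehrenfeucht and Haussler [6]: trees of fixed rank are learnable in polynomial time. Elomaa [7] carried it over to multivalued attributes and classes, arguing that one common classifier is preferable to a collection of separate hypotheses. Bagging and boosting produce such collections and combine them by a vote. We ask how far a vote of low-rank trees can be from a single low-rank tree.

We consider votes that are won by a margin [13] on every instance. For two classes, these are the bounded-error randomized decision trees for total functions. Nisan [11] showed that such a vote of depth-$d$ trees equals one tree of depth $O(d^3)$. Cornelissen, Mande and Patro [4] conjectured a polynomial relation for rank as well. This would make votes of fixed-rank trees polynomially learnable. Chattopadhyay et al. [3] proved the conjecture up to factors depending on the number $n$ of attributes; their theorem turns rank $r$ into rank $O(r^4\log^7 n)$.

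We disprove the conjecture and determine the true dependence on $n$ and on the arity $m$ of the attributes. All the results concern total classifiers whose margin is at least $\gamma$ on the whole instance space.

- A vote of rank-$r$ trees equals one tree of rank $\tilde O((r/\gamma)^3)\log(mn)$, for any number of trees and classes (Theorem 5). The tilde hides only logarithms of $r/\gamma$.
- Votes of rank-2 trees with margin $1/3$ can require rank $\Omega(\min\{n,\log(mn)\})$ (Theorem 7). This is therefore the exact order for all fixed $r\ge2$ and $\gamma\le1/3$.
- A vote of depth-$d$ trees whose nodes test arbitrary conjunctions has rank $\tilde O((d/\gamma)^3)$, with no dependence on $n$ or $m$ (Theorem 6). For fixed $d$ and $\gamma$, such votes are polynomially learnable. The closest earlier result we know is that bounded randomized AND-query complexity forces a function to be constant on a subcube of bounded codimension [8].

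The *instance space* is $\{1,\dots,m\}^n$, where $m\ge2$. A *classifier* $f$ assigns one of finitely many classes to every instance. A *subcube* fixes the values of some attributes and leaves the rest *free*. The set of attributes on which $x$ and $y$ differ is $\Delta(x,y)$. Logarithms are binary unless written $\ln$.

Each internal node of a *decision tree* tests an attribute and has $m$ sons. No attribute is repeated on a path, and each leaf carries a class. We identify a leaf with the subcube of instances reaching it. A leaf has *rank* 0. An internal node has the largest rank of its sons, increased by one if at least two sons attain it. The rank $r(f)$ is the least rank of a tree computing $f$.

Choose a son of largest rank at every internal node, and call the edges to the other sons *light*. A light edge lowers the rank. Hence, in a tree of rank at most $r$, every path has at most $r$ light edges and some leaf has depth at most $r$. A leaf is determined by the attribute–value pairs on its light edges, so the number of leaves is at most
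$$(1+n(m-1))^r\le(mn)^r. \tag{1}$$
Deleting subtrees and contracting nodes with only one son never increases rank.

A *forest* is a probability distribution on trees $T$. It has rank at most $r$ if all its trees do. It computes $f$ with *margin* $\gamma\in(0,1]$ if
$$\Pr[T(x)=f(x)]\ge\Pr[T(x)=b]+\gamma$$
for every instance $x$ and every class $b\ne f(x)$. Error probability $1/3$ gives margin $1/3$. Our upper bounds use the margin only through the implication
$$f(x)\ne f(y)\quad\Longrightarrow\quad\Pr[T(x)\ne T(y)]\ge\gamma. \tag{2}$$
To see it, score a vote for $f(x)$ as $1$, a vote for $f(y)$ as $-1$, and other votes as $0$. The mean scores at $x$ and $y$ differ by at least $2\gamma$, while the scores of one tree differ by at most 2.

## 2 Overwriting a few attributes

In this section a forest of rank at most $r$, where $r\ge1$, computes $f$ with margin $\gamma$. Put $\alpha=r/\gamma$, and let $k$ be the least positive integer such that
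$$k\ge1200\,\alpha^2\ln^2(16k). \tag{3}$$
Thus $k=O(\alpha^2\log^2(2\alpha))$.

We begin by counting minimal changes that alter the class. Chattopadhyay et al. [3] also proceed by bounding this quantity, the block number, in terms of tree size. We will need the count only within small sets of attributes.

Fix an instance $z$, a set $A$ of at most $K$ attributes, and one alternative value for each attribute in $A$. For $B\subseteq A$, let $z^B$ be $z$ with the attributes of $B$ switched to their alternative values.

**Lemma 1** *If $K\ge2$, there are at most $\exp(3\alpha\ln^2(2K))$ inclusion-minimal sets $B\subseteq A$ with $f(z^B)\ne f(z)$.*

*Proof.* Let $B$ be minimal and let $i\in B$. The instances $z^B$ and $z^{B\setminus\{i\}}$ have different classes. By (2), the path of $z^B$ tests $i$ with probability at least $\gamma$.

Draw $g=\lceil\ln(2K)/\gamma\rceil$ independent trees. With probability at least $1-Ke^{-\gamma g}\ge1/2$, the $g$ paths of $z^B$ together test all of $B$. Some choice of trees therefore has this property for at least half of the minimal sets.

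Each such $B$ is determined by the $g$ leaves reached: it consists of the attributes on which some leaf disagrees with $z$. Restricted to the instances $z^B$, each tree is binary and has at most $(K+1)^r$ leaves by (1). The number of minimal sets is thus at most $2(K+1)^{rg}\le\exp(3\alpha\ln^2(2K))$. ∎

The next lemma is the main step. Its hypothesis says that $u$ has a small fractional certificate (see, e.g., [14]). Its conclusion is that copying $k$ random attributes from $u$ transfers the class of $u$ to any given instance, although $k$ does not depend on $n$. The proof iterates the double sampling used for $\epsilon$-nets [9].

**Lemma 2** *Let $R$ be a subcube, let $u\in R$, and let $\pi$ be a distribution on the free attributes of $R$ such that*
$$\pi(\Delta(x,u))\ge\frac1{2\alpha}\quad\text{whenever }x\in R\text{ and }f(x)\ne f(u). \tag{4}$$
*Given $y\in R$, draw $k$ attributes independently from $\pi$ and overwrite their values in $y$ by their values in $u$. With probability at least $1/2$, the resulting instance has class $f(u)$.*

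*Proof.* Draw an infinite independent sequence $I_1,I_2,\dots$ from $\pi$. Let $y^{(K)}$ be $y$ overwritten by $u$ on $I_1,\dots,I_K$. Let $Q_K$ consist of the instances obtained by overwriting any subset of these attributes. The sets $Q_K$ increase with $K$ and lie in $R$. Write $\pi_K$ for the empirical distribution of $I_1,\dots,I_K$.

For $j\ge0$, set
$$c=\frac1{2\alpha},\qquad K_j=8^jk,\qquad c_j=\frac c2-\frac c{2^{j+2}}.$$
Let $G_j$ be the event that
$$\pi_{K_j}(\Delta(x,u))\ge c_j\quad\text{for all }x\in Q_{K_j}\text{ with }f(x)\ne f(u).$$
The instance $y^{(K_j)}$ agrees with $u$ on the sample, so $G_j$ implies $f(y^{(K_j)})=f(u)$. It suffices to show that $\Pr[G_0]\ge1/2$. Since $R$ is finite, (4) and the law of large numbers give $\Pr[G_j]\to1$. Consequently
$$\Pr[\neg G_0]\le\sum_{j\ge0}\Pr[G_{j+1}\wedge\neg G_j]. \tag{5}$$

Fix $j$, and write $K=K_j$ and $K'=K_{j+1}$. Condition on the multiset $\{I_1,\dots,I_{K'}\}$. It determines $Q_{K'}$, the instance $z=y^{(K')}$, and whether $G_{j+1}$ holds. Suppose that it does hold, so that $f(z)=f(u)$.

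The members of $Q_{K'}$ are the instances $z^B$, where the attributes in $B$ are switched back to their values in $y$. Let $\mathcal B$ be the family of minimal $B$ with $f(z^B)\ne f(z)$. By $G_{j+1}$, every $B\in\mathcal B$ satisfies $\pi_{K'}(B)\ge c_{j+1}$. Since $2K'\le(16k)^{j+1}$ and $(j+1)^2\le3\cdot2^j$, Lemma 1 gives
$$|\mathcal B|\le\exp\bigl(9\cdot2^j\alpha\ln^2(16k)\bigr).$$

Suppose that $x\in Q_K$ violates $G_j$. Then $x\in Q_{K'}$, so $\Delta(x,z)$ contains some $B\in\mathcal B$. As $z$ and $u$ agree on $B$, we have $B\subseteq\Delta(x,u)$, and hence $\pi_K(B)<c_j$.

Under our conditioning, $\mathcal B$ is fixed and $I_1,\dots,I_K$ are drawn without replacement from the multiset. Chernoff bounds remain valid for such samples [10]. For each $B\in\mathcal B$ they give
$$\Pr[\pi_K(B)<c_j]\le\exp\left(-\frac{K(c_{j+1}-c_j)^2}{2c_{j+1}}\right)\le\exp\left(-\frac{2^jk}{128\alpha}\right).$$
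By (3), $k/(128\alpha)\ge9\alpha\ln^2(16k)+2$. A union bound shows that the $j$th term of (5) is at most $\exp(-2^{j+1})$. These terms sum to less than $1/2$. ∎

Call a subcube $R$ *critical* if $r(f|_R)\ge1$ and $f$ has smaller rank on every proper subcube of $R$. Every subcube of positive rank contains a critical subcube of the same rank.

**Lemma 3** *If $R$ is critical, there are $u$ and $\pi$ satisfying (4) such that fixing any one free attribute to its value in $u$ lowers the rank of $f|_R$ by exactly one.*

*Proof.* Let $v=r(f|_R)$ and let $i$ be free. Each value of $i$ gives a restriction of rank at most $v-1$. At least two values give rank exactly $v-1$, since otherwise testing $i$ first would yield a tree of rank below $v$. Select two such values for every free attribute, and form $u\in R$ by choosing between them independently and uniformly.

In any tree, a test of a free attribute sends $u$ along a light edge with conditional probability at least $1/2$. A path has at most $r$ light edges, so the expected number of these tests is at most $2r$. Fix $u$ so that their average number over the forest is at most $2r$.

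For free $i$, let $\rho_i$ be the probability that the path of $u$ tests $i$. Then $\sum_i\rho_i\le2r$. If $x\in R$ and $f(x)\ne f(u)$, then (2) gives $\sum_{i\in\Delta(x,u)}\rho_i\ge\gamma$. Such an $x$ exists, so $\rho$ is nonzero. Normalize it to obtain $\pi$. ∎

## 3 Merging a forest into one tree

We keep the notation of Section 2. Let $V=r(f)$ and assume $V\ge2$; otherwise the bounds below are trivial. We construct a random chain of critical subcubes
$$R_1\supseteq R_2\supseteq\dots\supseteq R_V,\qquad r(f|_{R_t})=V-t+1.$$
It can be viewed as a random play of the Prover–Delayer game [12], whose value is the rank [5].

Start with any critical $R_1$ of rank $V$. For $t<V$, take $u_t$ and $\pi_t$ from Lemma 3 applied to $R_t$. Draw an attribute from $\pi_t$ and fix it to its value in $u_t$. Let $R_{t+1}$ be a critical subcube of rank $V-t$ inside the result.

For a subcube $\lambda$, let $h_t(\lambda)$ be the $\pi_t$-measure of the attributes that $\lambda$ fixes to a value different from the one in $u_t$. Put
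$$H(\lambda)=\sum_{t<V}h_t(\lambda).$$

**Lemma 4** *(i) For every fixed subcube $\lambda$,*
$$\mathbb E\bigl[\mathbf 1[\lambda\cap R_V\ne\emptyset]\,e^{H(\lambda)}\bigr]\le1.$$

*(ii) For every outcome of the chain there is $y\in R_V$ with the following property. If, for each tree $T$, the subcube $\lambda_T$ contains $y$ and $T$ is constant on it, then*
$$\mathbb E_T\,H(\lambda_T)\ge\frac{(V-1)\gamma}{4k}.$$

*Proof.* (i) Let
$$W_t=\mathbf 1[\lambda\cap R_t\ne\emptyset]\exp\Bigl(\sum_{\tau<t}h_\tau(\lambda)\Bigr).$$
Given the past, step $t$ makes the subcube disjoint from $\lambda$ with probability at least $h=h_t(\lambda)$. The conditional expectation of $W_{t+1}$ is therefore at most $(1-h)e^hW_t\le W_t$. Finally, $W_1\le1$.

(ii) The subcube $R_V$ contains two instances of different classes. Each $u_t$ differs in class from at least one of them. Thus one of them, $y$, satisfies $f(y)\ne f(u_t)$ for at least $(V-1)/2$ indices $t<V$.

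Fix such a $t$, and obtain $y'$ from $y$ by applying Lemma 2 to $R_t$, $u_t$ and $\pi_t$. By that lemma and (2), we have $T(y')\ne T(y)$ with probability at least $\gamma/2$ over $y'$ and an independent $T$. In that event $y'\notin\lambda_T$, so one of the $k$ sampled attributes is counted by $h_t(\lambda_T)$. Hence
$$k\,\mathbb E_T\,h_t(\lambda_T)\ge\gamma/2.$$
Summing over these indices proves the claim. ∎

Together, the two parts bound the length of the chain by the logarithm of the number of leaves.

**Theorem 5** *Suppose that a forest of rank at most $r$, where $r\ge1$, computes the total classifier $f$ with margin $\gamma$. Then*
$$r(f)=O\bigl((r/\gamma)^3\log^2(2r/\gamma)\,\log(mn)\bigr),$$
*with an absolute implied constant. More precisely, if every tree has at most $s$ leaves, then $r(f)\le1+(4k/\gamma)\ln s$.*

*Proof.* In Lemma 4(ii), take $\lambda_T$ to be the leaf of $T$ reached by $y$. It meets $R_V$. Summing Lemma 4(i) over all leaves of $T$ gives $\mathbb E\,e^{H(\lambda_T)}\le s$, where the expectation is over both the chain and $T$. By Jensen's inequality,
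$$\frac{(V-1)\gamma}{4k}\le\mathbb E\,H(\lambda_T)\le\ln s.$$
Now use (1) and the bound on $k$. ∎

A *conjunctive tree* is a binary tree whose nodes test membership in arbitrary subcubes. Forests of such trees of depth one are weighted votes of conjunctive rules, with no limit on the number or length of the rules. A conjunctive tree learns whether a conjunction failed, but not which of its conditions failed. This is enough to remove the factor $\log(mn)$.

**Theorem 6** *Suppose that a distribution on conjunctive trees of depth at most $d$, where $d\ge1$, computes the total classifier $f$ with margin $\gamma$. Then*
$$r(f)=O\bigl((d/\gamma)^3\log^3(2d/\gamma)\bigr),$$
*with an absolute implied constant.*

*Proof.* Testing the conditions of a conjunction one after another raises the rank by at most one over that of the two subtrees. Each conjunctive tree is thus equivalent to a decision tree of rank at most $d$, and Lemma 4 applies with $r=d$.

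Let $\mu_T$ be the intersection of the subcubes whose tests $y$ passes on its path in $T$. For each failed test, choose one attribute witnessing the failure and fix it to its value in $y$. Adding these conditions to $\mu_T$ gives a subcube $\lambda_T\ni y$ on which $T$ is constant. Writing $w_i=\sum_{t<V}\pi_t(i)$, we have
$$H(\lambda_T)\le H(\mu_T)+d\max_iw_i.$$
For each $T$ there are at most $2^d$ possible subcubes $\mu_T$. As in Theorem 5, it follows that $\mathbb E\,H(\mu_T)\le d\ln2$.

To bound the second term, let $w$ be the part of $w_i$ accumulated so far. Give attribute $i$ the potential $3(e^{w/2}-1)$ until the chain draws it, and $e^{w/2}-1$ afterwards. A drawn attribute is fixed and accumulates nothing more. If $i$ has not been drawn and $\pi_t(i)=p$, its expected potential after step $t$ is
$$(3-2p)\bigl(e^{(w+p)/2}-1\bigr)\le3(e^{w/2}-1)+2p,$$
because $(1-2p/3)e^{p/2}\le1$.

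The total potential starts at zero and grows by at most 2 per step in expectation. Therefore $\mathbb E\exp(\max_iw_i/2)\le2V$, and so $\mathbb E\max_iw_i\le2\ln(2V)$. Lemma 4(ii) now yields
$$V-1\le\frac{12dk}{\gamma}\ln(2V),$$
which implies the bound. ∎

For Boolean functions, a decision tree with $s$ leaves can be balanced into a conjunctive tree of depth $O(\log s)$ [5]. Thus bounded-error randomized conjunctive depth $d$ implies deterministic conjunctive depth $\tilde O(d^3)\log n$ for total functions. The bound in [3] is $d^4$ times a polylogarithm of $n$.

## 4 Forests of rank two

We now show that the logarithm in Theorem 5 is necessary. As in the cheat sheet method [1], a positive instance carries a description of its own certificate. Here the description is repeated in most blocks of attributes, and a tree of rank one can read it from any of them.

**Theorem 7** *Let $L=\min\{n,\log(mn)\}$. There is a total two-class function $f$, computed with margin $1/3$ by a forest of rank at most 2, such that:*

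*(i) $r(f)>L/10$;*

*(ii) every decision tree for $f$ has $(mn)^{\Omega(L)}$ leaves;*

*(iii) if $m<n$ and $n$ is sufficiently large, then under some distribution every decision tree with error at most $1/n$ has $n^{\Omega(\log n)}$ leaves.*

*Proof.* Let $q=\lfloor L/10\rfloor$. If $q=0$, a nonconstant function of one attribute suffices. Otherwise we form $3q$ disjoint blocks of attributes. To each $2q$-element set $S\subseteq\{1,\dots,3q\}$ we assign a *code word* $e_S$, which is a setting of one block. There are fewer than $8^q$ such sets.

- If $m\ge n$, then $m\ge32^q$. A block is one attribute, and the code words are distinct values other than 1.
- If $m<n$, then $n>32^q\ge3q\,8^q$. A block has one attribute for each $S$. The word $e_S$ has value 2 in position $S$ and value 1 elsewhere.

Any remaining attributes are irrelevant. Define
$$f(x)=1\quad\Longleftrightarrow\quad\text{for some }S,\text{ every block }j\in S\text{ of }x\text{ equals }e_S.$$

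The forest is uniform on trees $T_1,\dots,T_{3q}$. The tree $T_j$ scans block $j$ up to its first value other than 1, and rejects if there is none. That value and its position are compatible with at most one code word $e_S$. If there is such an $S$ and $j\in S$, the tree checks the remaining conditions for $S$ and accepts exactly when they hold. Otherwise it rejects.

Each check has rank at most 1, so $T_j$ has rank at most 2. No tree accepts a negative instance. A positive instance with witness $S$ is accepted by the $2q$ trees $T_j$ with $j\in S$. The margin is thus at least $1/3$.

(i) A subcube fixing at most $q$ attributes leaves $2q$ blocks untouched, and so contains a positive instance. Setting all its free attributes to 1 gives a negative instance. Every leaf of a tree for $f$ therefore has depth greater than $q$, and $r(f)\ge q+1$.

(iii) Let $G$ give each attribute, independently, the value 2 with probability $p=2^{-q/2}$ and the value 1 otherwise. To sample from a second distribution $P$, draw $x$ from $G$, draw $S$ uniformly, and overwrite the blocks in $S$ by $e_S$. All instances drawn from $P$ are positive. For large $q$,
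$$G(f=1)\le8^qp^{2q}\le1/8.$$

Call a subcube $\lambda$ *large* if $G(\lambda)>2^{-q^2/4}$. A large subcube fixes no value above 2, and it fixes fewer than $q/2$ attributes to 2. For large $q$ it also fixes fewer than $3^{q/2}$ attributes to 1, since
$$(1-p)^{3^{q/2}}\le\exp\bigl(-(3/2)^{q/2}\bigr)\le2^{-q^2/4}.$$
The number of sets $S$ avoiding all blocks in which $\lambda$ fixes a 2 is at least
$$\binom{2q+\lceil q/2\rceil}{\lceil q/2\rceil}\ge3^{q/2}.$$
An attribute fixed to 1 contradicts at most one code word. Hence for some $S$, overwriting the blocks in $S$ by $e_S$ maps $\lambda$ into itself. It follows that $P(\lambda)\ge8^{-q}G(\lambda)$.

Consider a tree with at most $2^{q^2/4}/4$ leaves. Its large leaves have total $G$-measure at least $3/4$. If its accepting leaves have $G$-measure at least $1/4$, its error under $G$ is at least $1/8$. Otherwise its large rejecting leaves have $G$-measure at least $1/2$, and its error under $P$ is at least $8^{-q}/2$. In both cases its error under $(G+P)/2$ is at least $8^{-q}/4>1/n$. Finally, $q=\Theta(\log n)$.

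(ii) If $m\ge n$, the proof of (i) shows that every tree has at least $m^{q+1}\ge(mn)^{(q+1)/2}$ leaves. If $m<n$, apply (iii); the finitely many small cases affect only the constant. ∎

For $m=2$ we obtain total Boolean functions of randomized rank at most 2 and rank $\Omega(\log n)$. The rank is therefore bounded by no function of the randomized rank, and the conjecture of [4] is false. Combining Theorems 5 and 7 with (1) and the trivial bound $r(f)\le n$ gives the following.

**Corollary 8** *Fix $r\ge2$ and $0<\gamma\le1/3$, and let $L=\min\{n,\log(mn)\}$. Among total classifiers computed with margin $\gamma$ by forests of rank at most $r$, the largest rank is $\Theta(L)$ and the largest minimum tree size is $(mn)^{\Theta(L)}$.*

## 5 Learning forests with FINDMIN

The algorithm FINDMIN [6, 7] returns a tree of minimum rank consistent with a sample. It needs no access to the forest.

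To search for a tree of rank at most $V\ge1$ on a sample with several classes, it tries each attribute that splits the sample and searches the resulting parts with bound $V-1$. Once at most one part fails, it commits to that attribute and searches the failed part, if any, with bound $V$. Committing is safe because a subsample never requires a larger rank.

The number $N(n,V)$ of calls involving any one example satisfies
$$N(n,V)\le1+nN(n-1,V-1)+N(n-1,V),$$
with $N(n,0)=N(0,V)=1$. Hence $N(n,V)\le(n+1)^{2V}$. With $C$ classes, (1) shows that the logarithm of the number of trees of rank at most $V$ is $O((mn)^V\log(n+C))$. By Occam's razor [2], classifiers of rank at most $V$ are pac learnable with accuracy $\epsilon$ and confidence $\delta$ in time
$$(mn)^{O(V)}\,\mathrm{poly}(\log C,\ \epsilon^{-1},\ \log\delta^{-1}).$$
Theorems 5, 6 and 7(iii) now give the following.

**Theorem 9** *Fix $\gamma>0$, and consider total classifiers computed with margin $\gamma$ on every instance.*

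*(i) For fixed $d$, votes of conjunctive trees of depth at most $d$ are polynomial-time learnable by single decision trees, under every distribution.*

*(ii) For fixed $r$, forests of rank at most $r$ are learnable by single decision trees, under every distribution, in time $(mn)^{O(\log(mn))}\,\mathrm{poly}(\log C,\epsilon^{-1},\log\delta^{-1})$.*

*(iii) For fixed $m$, $r\ge2$ and $\gamma\le1/3$, every learner for the class in (ii) that writes out a decision tree needs time $n^{\Omega(\log n)}$ when $\epsilon=1/n$.*

The rank bounds need the margin on the whole instance space. On Boolean strings with at most $n/3$ or at least $2n/3$ ones, testing a random attribute computes the majority with margin $1/3$. Yet any tree that is correct on these strings has all its leaves at depth greater than $n/3$.

Two questions remain. We do not know whether forests of rank one with a fixed margin have bounded rank. Also, Theorem 9(iii) constrains only learners that output trees. The most interesting direction is to decide whether some other representation makes forests of fixed rank and margin polynomially learnable.
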